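\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\Large {\bf A Short Proof of the False Detection Probability Formula for the Moving Average Chart}}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
We give a short proof of the approximation in Wu (2022) for the false detection probability (FDP) of the moving average chart in an exponential family. A false alarm is classified by the position of the largest window sum. One likelihood ratio bound and one variance bound then reduce the FDP to the tail probability of a single window. No localization theorem, conditional local limit theorem or Poisson approximation is needed. The overshoot factor and its exponential approximation are both derived. The formula for the adjusted signed likelihood ratio chart follows as a consequence.
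\end{quote}

\noindent{\bf Key Words:} Exponential family; Moving average chart; False detection probability; Exchangeability; Ladder height; Scan statistic.

\section{Introduction}
Suppose a stream of independent observations is monitored for a short period during which their density changes from $f_0$ to
\[
f_\lambda(x)=e^{\lambda x-c(\lambda)}f_0(x),\qquad \lambda>0 .
\]
Here $c$ is finite on an open interval $\Theta$ containing $0$, and $c(0)=c'(0)=0$. The baseline law is assumed to be nonlattice, as it is for every Lebesgue density. The moving average (MA) chart with window width $w$ and limit $b$ stops at
\[
\tau_{MA}=\inf\{t\ge1:\ T_t>b\sqrt w\},\qquad T_t=X_{t-w+1}+\dots+X_t .
\]
Let $P_0^*$ be the steady state law with no signal, under which the $X_i$, $i\in\mathbb Z$, are i.i.d.\ with density $f_0$. The FDP over $L$ steps is $P_0^*(\tau_{MA}\le L)$.

Theorem 1 of Wu (2022) approximates the FDP when $b/\sqrt w\to h>0$ and $L=O(w)$. Its derivation uses the likelihood ratio identity of Siegmund and Yakir (2000), the localization technique of Siegmund, et al.\ (2010), and the value of an expected ratio of a maximum to a sum. The same probability has long been studied as the tail of the Erd\H os--R\'enyi scan statistic (Koml\'os and Tusn\'ady (1975), Novak (1998), Kozlov (2002), Piterbarg and Kozlov (2003)). We know these four papers only through their abstracts and later accounts. Chan (2009) treated the compound Poisson analogue by a local limit theorem and the double sum method. The closest work is Fang and Siegmund (2016), who count the first window of each clump of exceedances. They condition on the exact value of its sum, apply a conditional limit theorem of Diaconis and Freedman (1988), and integrate over the excess above the limit. In the nonlattice case they need an integrability condition on the characteristic function. In return they obtain a better error rate than ours and allow arbitrary $L$.

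The asymptotic formula is therefore not new, and our contribution is the proof. We count the {\em largest} window in place of the first one to cross the limit. Whether a window is the largest depends only on differences of window sums, so the distribution of the excess above the limit is never needed. A crude bound, (2.6) below, is then enough to handle both the near and the distant windows.

The ingredients have precedents. Locating a cluster by its first maximum is a standard device in extreme value theory (Planini\'c and Soulier (2018), Basrak and Planini\'c (2021)). A tilt by $\lambda/2$ is used for distant windows in Chan (2009, Lemma A.2). Our variance bound is a form of the Gibbs conditioning principle and adapts the usual argument by exchangeability (see Csisz\'ar (1984) and Dembo and Zeitouni (1998, Section 7.3)). The ladder height calculations are classical (Feller (1971, Chapter XII), Siegmund (1985, Chapters VIII and X)), and we include their proofs.

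Section 2 proves the formula for the MA chart. Section 3 covers bounded $L$, lattice observations and the adjusted signed likelihood ratio chart, which is Wu's Theorem 2. We do not consider the power of detection or the multi-parameter charts.

\section{FDP of MA Chart}
For $\lambda\ge0$, let $Y_i$ and $Y_i'$ be independent under $P_\lambda$, with densities $f_\lambda$ and $f_0$ respectively. Put $S_0=0$ and
\[
S_n=\sum_{i=1}^n(Y_i-Y_i'),\qquad \tau_+=\inf\{n\ge1: S_n>0\},\qquad H=S_{\tau_+}.
\]
The walk is nondegenerate with drift $c'(\lambda)\ge0$, so $\tau_+<\infty$ almost surely. Define
\[
\upsilon(\lambda)=\frac{1-E_\lambda e^{-\lambda H}}{\lambda E_\lambda H}\quad(\lambda>0),
\qquad \rho_+=\frac{E_0H^2}{2E_0H},
\qquad \psi(\lambda)=\lambda c'(\lambda)-c(\lambda).
\]
By the renewal theorem, the overshoot of the walk over a high level has limiting density $P_\lambda(H>x)/E_\lambda H$. Thus $\upsilon(\lambda)$ is the Laplace transform at $\lambda$ of the limiting overshoot, which is Wu's definition of this factor.

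\medskip
\noindent{\bf Theorem 1.} {\it Let $h=c'(\lambda_0)$ with $0<\lambda_0\in\Theta$. Suppose that $w,L\to\infty$, $b/\sqrt w\to h$ and $L=O(w)$. Let $\lambda=\theta/\sqrt w$ solve $c'(\lambda)=b/\sqrt w$. Then
\begin{equation}
P_0^*(\tau_{MA}\le L)\sim
\frac{Lb\,e^{-\theta b+wc(\theta/\sqrt w)}}{\sqrt{2\pi}\,w\,(c''(\theta/\sqrt w))^{1/2}}\;\upsilon(\theta/\sqrt w).
\end{equation}
The last factor satisfies
\begin{equation}
\upsilon(\lambda)=e^{-\rho_+\lambda+o(\lambda)}\qquad\text{as }\lambda\downarrow0 .
\end{equation}}

Substituting (2.2) in (2.1) gives Wu's formula, which is stated with the sign $\approx$ and is obtained there by these same two approximations. The Remark and Example below show that $L\to\infty$ is needed, and that the two statements cannot be merged into one asymptotic equivalence at fixed $h$.

Apart from textbook facts, we quote only the saddlepoint formula for a {\em single} sum (Bahadur and Ranga Rao (1960), Petrov (1965)). For a nonlattice law, uniformly for $\lambda$ in compact subsets of $\Theta\cap(0,\infty)$,
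\begin{equation}
p:=P_0^*(T_1>wc'(\lambda))\sim\frac{e^{-w\psi(\lambda)}}{\lambda\sqrt{2\pi wc''(\lambda)}}\qquad\text{as }w\to\infty .
\end{equation}

\medskip
\noindent{\em Proof of (2.1).} Let $B_t$ be the event that $t$ is the first index at which $T_1,\dots,T_L$ attain their maximum, and let $Q_t=P_0^*(\,\cdot\mid T_t>wc'(\lambda))$. Exactly one $B_t$ occurs, so
\begin{equation}
P_0^*(\tau_{MA}\le L)=p\sum_{t=1}^LQ_t(B_t).
\end{equation}
Define
\[
q_n=P_\lambda(S_1,\dots,S_n>0),\qquad \bar q_n=P_\lambda(S_1,\dots,S_n\ge0),
\]
with $q_0=\bar q_0=1$, and let $q,\bar q$ be their limits as $n\to\infty$. We show that
\begin{equation}
P_0^*(\tau_{MA}\le L)=Lp\,\bigl[\,q\bar q+O(w^{-1/8}+L^{-1})\bigr]
\end{equation}
and then evaluate $q\bar q$. Throughout, $w$ is large and all bounds are uniform in $t$.

Let $\tilde P_t$ be the product measure under which the $w$ observations in the window ending at $t$ have density $f_\lambda$ and all others have density $f_0$. On $\{T_t>wc'(\lambda)\}$ we have $dP_0^*/d\tilde P_t=e^{-\lambda T_t+wc(\lambda)}\le e^{-w\psi(\lambda)}$. Dividing by $p$ and using (2.3), we get a constant $C$ such that
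\begin{equation}
Q_t(A)\le C\sqrt w\,\tilde P_t(A)\qquad\text{for every event }A.
\end{equation}

{\em Distant windows.} Under $\tilde P_t$, the difference $T_t-T_s$ is distributed as $S_n$ with $n=\min(|t-s|,w)$. Markov's inequality gives
\begin{equation}
P_\lambda(S_n\le0)\le E_\lambda e^{-\lambda S_n/2}=r^n,\qquad r=e^{2c(\lambda/2)-c(\lambda)}.
\end{equation}
Since $c$ is strictly convex and $\lambda\to\lambda_0>0$, the number $r$ stays below a constant less than $1$. Take $m=\lfloor w^{1/4}\rfloor$, and let $B_t'$ be the event that $t$ is the first maximizer of $T_s$ among those $s\in\{1,\dots,L\}$ with $|s-t|\le m$. By (2.6) and (2.7),
\begin{equation}
0\le Q_t(B_t')-Q_t(B_t)\le C\sqrt w\,Lr^m=o(w^{-1}).
\end{equation}

{\em Near windows.} The event $B_t'$ is determined by the differences
\begin{equation}
T_t-T_{t-n}=\sum_{i=0}^{n-1}(X_{t-i}-X_{t-w-i}),\qquad
T_t-T_{t+n}=\sum_{i=1}^{n}(X_{t-w+i}-X_{t+i}),
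\end{equation}
for $n\le m$. These involve only $2m$ of the observations in the window. Under both $Q_t$ and $\tilde P_t$, the observations outside the window are i.i.d.\ with density $f_0$ and independent of those inside. Hence the conditional probability of $B_t'$ given the window is, under both measures, the same function $F\in[0,1]$ of those $2m$ observations.

Choose $k=\lfloor w/(2m)\rfloor$ disjoint blocks of $2m$ observations in the window, evaluate $F$ on each, and let $\bar F$ be the average. Under $Q_t$ the observations in the window are exchangeable, so $\bar F$ has mean $Q_t(B_t')$. Under $\tilde P_t$ they are i.i.d., so $\bar F$ has mean $\mu_t:=\tilde P_t(B_t')$ and variance at most $1/k$. Jensen's inequality and (2.6) give
\begin{equation}
(Q_t(B_t')-\mu_t)^2\le\int(\bar F-\mu_t)^2\,dQ_t\le\frac{C\sqrt w}{k}=O(w^{-1/4}).
\end{equation}
Under $\tilde P_t$, the two walks in (2.9) are independent copies of $(S_n)_{n\le m}$. Thus
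\[
\mu_t=q_{\min(m,t-1)}\,\bar q_{\min(m,L-t)} .
\]
By (2.7), both $q_n-q$ and $\bar q_n-\bar q$ lie between $0$ and $\sum_{j>n}r^j$. Therefore $\sum_t\mu_t=Lq\bar q+O(1+Lr^m)$. Together with (2.4), (2.8) and (2.10), this proves (2.5).

{\em The constant.} Let $M_n=\min_{0\le j\le n}S_j$. Reversing the first $n$ steps preserves $S_n$ and turns $\{S_n=M_n\}$ into $\{\tau_+>n\}$. Since $S_n\to\infty$, there is a last time at which the walk attains its overall minimum. Summing over this time,
\[
1=\sum_{n\ge0}P_\lambda(S_n=M_n)\,q=q\,E_\lambda\tau_+ .
\]
So $q>0$ and $E_\lambda\tau_+<\infty$, and Wald's identity gives $q=c'(\lambda)/E_\lambda H$.

Next, $f_0(y)f_\lambda(y')=e^{-\lambda(y-y')}f_\lambda(y)f_0(y')$. Hence the law of $(-S_j)_{j\le n}$ has density $e^{-\lambda S_n}$ with respect to the law of $(S_j)_{j\le n}$. Summing over the first time at which $-S_n>0$,
\[
1-\bar q=\sum_{n\ge1}E_\lambda[e^{-\lambda S_n};\tau_+=n]=E_\lambda e^{-\lambda H}.
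\]
Consequently
\begin{equation}
q\bar q=\lambda c'(\lambda)\upsilon(\lambda)>0 .
\end{equation}
As a function of $\lambda>0$, $q\bar q$ is continuous, because by (2.7) it is a locally uniform limit of the continuous functions $q_n\bar q_n$. So (2.5) gives $P_0^*(\tau_{MA}\le L)\sim Lp\,\lambda c'(\lambda)\upsilon(\lambda)$. Inserting (2.3), $c'(\lambda)=b/\sqrt w$ and $w\psi(\lambda)=\theta b-wc(\lambda)$ yields (2.1). \qed

\medskip
\noindent{\em Proof of (2.2).} We first bound an exponential moment of $H$. Fix $a>0$ with $[-2a,2a]\subset\Theta$, and let $0\le\lambda\le a$. The differences $e^{aM_n}-e^{aM_{n+1}}$, $n\ge0$, are nonnegative and sum to at most $1$. On $\{S_n=M_n\}$ the $n$th difference equals $e^{aS_n}(1-e^{a(S_{n+1}-S_n)})^+$. Taking expectations and reversing the steps as above,
\[
E_\lambda(1-e^{aS_1})^+\ \sum_{n\ge0}E_\lambda[e^{aS_n};\tau_+>n]\le1 .
\]
It follows that
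\[
E_\lambda e^{aH}\le\sum_{n\ge0}E_\lambda[e^{aS_{n+1}};\tau_+>n]\le\frac{E_\lambda e^{aS_1}}{E_\lambda(1-e^{aS_1})^+}.
\]
The right side is finite and continuous in $\lambda\in[0,a]$, and so is bounded.

As $\lambda\downarrow0$, $f_\lambda\to f_0$ in $L^1$, so the law of any fixed number of steps converges in total variation. Since $P_0(\tau_+<\infty)=1$, the law of $H$ converges too. The exponential bound then gives $E_\lambda H^j\to E_0H^j\in(0,\infty)$ for $j=1,2,3$. By Taylor's formula,
\[
\upsilon(\lambda)=1-\lambda\frac{E_\lambda H^2}{2E_\lambda H}+O(\lambda^2)=1-\rho_+\lambda+o(\lambda),
\]
which is (2.2). \qed

\medskip
\noindent{\bf Remark.} For $L=1$ the FDP equals $p$, whereas the right side of (2.1) is asymptotic to $pq\bar q$, and $q\bar q<1$. So the condition $L\to\infty$, which Wu's proof also uses, cannot be dropped.

\medskip
\noindent{\bf Example.} (Exponential observations) Let $X_i+1$ be standard exponential. Then $Y_i+1$ is exponential with rate $1-\lambda$, and by lack of memory so is $H$. Hence
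\[
q=\bar q=\lambda,\qquad \upsilon(\lambda)=1-\lambda,\qquad \rho_+=1 .
\]
The ratio of the FDP to the formula with $e^{-\rho_+\lambda}$ in place of $\upsilon(\lambda)$ tends to $(1-\lambda_0)e^{\lambda_0}$, which is less than $1$ for every $h>0$. In general, Theorem 1 shows that this limiting ratio is $\upsilon(\lambda_0)e^{\rho_+\lambda_0}$, and that it is $1+o(h)$ as $h\downarrow0$.

\section{Generalizations}
\subsection{Other Horizons and Lattice Observations}
The estimates (2.8) and (2.10) do not require $L\to\infty$. For fixed $L$ they give
\[
P_0^*(\tau_{MA}\le L)\sim p\sum_{t=1}^Lq_{t-1}\bar q_{L-t}.
\]
An upper bound on $L$ was needed only in (2.8), so $L$ may also grow like any power of $w$.

The proofs of (2.5) and (2.11) used the nonlattice assumption only to get $p\ge e^{-w\psi(\lambda)}/(C\sqrt w)$. This bound also holds for nondegenerate lattice laws (Petrov (1965, Theorem 6)). Thus $P_0^*(\tau_{MA}\le L)\sim Lp\,\lambda c'(\lambda)\upsilon(\lambda)$ remains true for them as $L\to\infty$, with $\upsilon$ defined through $H$ as before. Only the expression (2.3) for $p$ changes.

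\subsection{Adjusted Signed Likelihood Ratio Chart}
Let $\hat\theta_t$ solve $c'(\hat\theta_t)=T_t/w$, and put
\[
\gamma(x)={\rm sgn}(x)\sqrt{2\psi(x)},\qquad u(x)=x\sqrt{c''(x)},\qquad
G_w(x)=\sqrt w\,\gamma(x)+\frac{\ln(u(x)/\gamma(x))}{\sqrt w\,\gamma(x)} .
\]
The adjusted signed likelihood ratio is $R_t^*=G_w(\hat\theta_t)$, and its chart stops at $\tau_{LR}=\inf\{t\ge1:R_t^*>b\}$. A convention is needed because $\hat\theta_t$ may not exist. As the chart is one-sided, we let a window with $T_t<0$ raise no alarm. Any rule may be used when $T_t>0$ and $\hat\theta_t$ does not exist.

\medskip
\noindent{\bf Theorem 2.} {\it Let $h=\gamma(\lambda_0)$ with $0<\lambda_0\in\Theta$. Suppose that $w,L\to\infty$, $b/\sqrt w\to h$ and $L=O(w)$. Let $\eta>0$ solve $\psi(\eta)=b^2/(2w)$. Then
\begin{equation}
P_0^*(\tau_{LR}\le L)\sim\frac{L\eta c'(\eta)}{b}\,\phi(b)\,\upsilon(\eta),
\end{equation}
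where $\phi$ is the standard normal density.}

\medskip
\noindent{\em Proof.} The functions $\gamma(x)/x$ and $u(x)/x$ are positive and analytic on $\Theta$, with the common value $\sqrt{c''(0)}$ at $0$. Hence $\gamma$ and $\ln(u/\gamma)/\gamma$ are analytic, and $\gamma'(x)=xc''(x)/\gamma(x)>0$. Fix $\beta\in\Theta$ with $\beta>\lambda_0$. For large $w$, $G_w$ is therefore strictly increasing on $[0,\beta]$ and equals $b$ at a single point $\lambda$ of this interval, with $\lambda\to\lambda_0$.

Up to time $L$, the chart thus coincides with the MA chart with limit $\sqrt w\,c'(\lambda)$, unless some $T_t$ exceeds $wc'(\beta)$. By Markov's inequality this exception has probability at most $Le^{-w\psi(\beta)}=o(Lp)$, with $p$ as in (2.3). So (2.5) and (2.11) give
\[
P_0^*(\tau_{LR}\le L)\sim Lp\,\lambda c'(\lambda)\upsilon(\lambda).
\]
By continuity we may replace $\lambda c'(\lambda)\upsilon(\lambda)$ by $\eta c'(\eta)\upsilon(\eta)$, since $\eta\to\lambda_0$ as well.

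Finally put $R=\sqrt w\,\gamma(\lambda)$ and $U=\sqrt w\,u(\lambda)$, so that (2.3) reads $p\sim\phi(R)/U$. The equation $b=R+R^{-1}\ln(U/R)$ gives $b\sim R$ and $b^2=R^2+2\ln(U/R)+O(1/w)$. Hence $p\sim\phi(b)/b$. \qed

\medskip
\noindent{\bf Remark.} Wu states this result for $L=O(\sqrt w)$, together with the simplified form $(Lb/w)\phi(b)e^{-b\rho_+/\sqrt{wc''(0)}}$. Since $\eta c'(\eta)=2\psi(\eta)(1+O(\eta))$, (2.2) shows that the limiting ratio of (3.1) to that form is $1+O(h)$ as $h\downarrow0$.

The convention on negative windows is unnecessary if $\psi(\alpha)>h^2/2$ for some negative $\alpha\in\Theta$. In that case, use $[\alpha,\beta]$ in place of $[0,\beta]$ and add $Le^{-w\psi(\alpha)}$ to the exceptional probability. This condition holds for every $h$ in the normal mean, normal variance and exponential rate models.

\section*{References}
\begin{description}
\item[{\rm Bahadur, R. R., Ranga Rao, R., 1960.}] On deviations of the sample mean. {\em Annals of Mathematical Statistics} {\bf 31}, 1015--1027.
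\item[{\rm Basrak, B., Planini\'c, H., 2021.}] Compound Poisson approximation for regularly varying fields with application to sequence alignment. {\em Bernoulli} {\bf 27}, 1371--1408. arXiv:1809.00723.
\item[{\rm Chan, H. P., 2009.}] Maxima of moving sums in a Poisson random field. {\em Advances in Applied Probability} {\bf 41}, 647--663. arXiv:0708.2764 (whose numbering is used here).
\item[{\rm Csisz\'ar, I., 1984.}] Sanov property, generalized $I$-projection and a conditional limit theorem. {\em Annals of Probability} {\bf 12}, 768--793.
\item[{\rm Dembo, A., Zeitouni, O., 1998.}] {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
\item[{\rm Diaconis, P., Freedman, D. A., 1988.}] Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. {\em Journal of Theoretical Probability} {\bf 1}, 381--410.
\item[{\rm Fang, X., Siegmund, D., 2016.}] Poisson approximation for two scan statistics with rates of convergence. {\em Annals of Applied Probability} {\bf 26}, 2384--2418. arXiv:1403.4692.
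\item[{\rm Feller, W., 1971.}] {\em An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley, New York.
\item[{\rm Koml\'os, J., Tusn\'ady, G., 1975.}] On sequences of ``pure heads''. {\em Annals of Probability} {\bf 3}, 608--617.
\item[{\rm Kozlov, M. V., 2002.}] On the Erd\H os--R\'enyi partial sums: large deviations, conditional behavior. {\em Theory of Probability and Its Applications} {\bf 46}, 636--651.
\item[{\rm Novak, S. Yu., 1998.}] On the Erd\H os--R\'enyi maximum of partial sums. {\em Theory of Probability and Its Applications} {\bf 42}, 254--270.
\item[{\rm Petrov, V. V., 1965.}] On the probabilities of large deviations for sums of independent random variables. {\em Theory of Probability and Its Applications} {\bf 10}, 287--298.
\item[{\rm Piterbarg, V. I., Kozlov, A. M., 2003.}] On large jumps of a Cramer random walk. {\em Theory of Probability and Its Applications} {\bf 47}, 719--729.
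\item[{\rm Planini\'c, H., Soulier, P., 2018.}] The tail process revisited. {\em Extremes} {\bf 21}, 551--579. arXiv:1706.04767.
\item[{\rm Siegmund, D., 1985.}] {\em Sequential Analysis: Tests and Confidence Intervals.} Springer, New York.
\item[{\rm Siegmund, D., Yakir, B., 2000.}] Tail probabilities for the null distribution of scanning statistics. {\em Bernoulli} {\bf 6}, 191--213.
\item[{\rm Siegmund, D., Yakir, B., Zhang, N., 2010.}] Tail approximations for maxima of random fields by likelihood ratio transformations. {\em Sequential Analysis} {\bf 29}, 245--262.
\item[{\rm Wu, Y., 2022.}] Sequential detection of transient signals with exponential family distribution. arXiv:2206.11471.
\end{description}
\end{document}
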